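# Modes and medians of the arc distance depth of a finite sample

Claude

*Autonomous unpublished manuscript*

## Abstract

The arc distance depth of a circular distribution is known to be multimodal in general. Still, a sample of $n$ points on the circle gives at most $n$ modes. We show that this bound fails by a power of $n$ on every sphere $\mathbb S^{d-1}$ with $d\ge 3$. For fixed $d$ and all large even $n$, we construct $n$ equally weighted directions whose depth has at least $c_d\,n^{d-1}$ strict local maxima. We construct another $n$ directions whose set of Fréchet medians is finite and has at least $c_d\,n^{d-2}$ elements. We do not prove that these exponents are optimal. We do determine the largest number, over all distributions, of modes separated by valleys of depth $\varepsilon$: it is of order $\varepsilon^{-(d-1)/d}$. For $n$ atoms it is $O(n\log^d(1/\varepsilon))$, so that most of the modes in our first example must be very shallow.

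**Keywords** Angular depth · Arc distance depth · Directional data · Fréchet median · Multimodality

**Mathematics Subject Classification** 62H11 · 62G05 · 62R30

## 1 Introduction: multimodality of the arc distance depth

The *arc distance depth* (Liu and Singh 1992) of a direction $x\in\mathbb S^{d-1}$ with respect to a probability measure $P$ is

$$aD_{arc}(x;P)=\pi-\int \arccos\langle x,y\rangle\,dP(y).$$

It belongs to the distance-based depths of Pandolfo et al. (2018). Its maximizers are the *Fréchet medians* of $P$, also called spherical medians (Fisher 1985). The median is unique for generic data (Yang 2011), and under suitable concentration assumptions (Afsari 2011). For arbitrary data, all medians can be approximated by branch and bound (Eichfelder et al. 2019).

Nagy et al. (2023) listed seven desirable properties of an angular depth. Their condition (D₃) asks the depth to be non-increasing along each geodesic from a median to its antipode, which rules out a second mode. They showed that $aD_{arc}$ violates it. By their Theorem 4, the depth of a circular distribution can have infinitely many local extremes. Their Example 2 gives four atoms with two medians.

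In practice the depth is computed from a sample. We therefore ask how far these examples can be pushed with $n$ data points. On the circle the sample depth is piecewise linear, and its concave corners lie at data points. Hence it has at most $n$ modes, and a regular polygon with $n$ odd attains that bound. We are not aware of a published example, in any fixed dimension, where the number of modes or isolated medians grows faster than $n$.

Similar counting problems are studied for other kernels. Gabrielov et al. (2007) treat equilibria of point charges. Gaussian mixtures can have superlinearly many modes if the dimension grows (Edelsbrunner et al. 2013), or if the components have different covariance matrices (Améndola et al. 2020). In our problem the dimension and the kernel are fixed, and all weights are equal.

A dataset has only $(d-1)n$ free parameters, so a linear answer might be expected. Section 2 shows that there can be $c_d n^{d-1}$ modes, and Sect. 3 that there can be $c_d n^{d-2}$ isolated medians. Both results assume $d\ge3$ and $n$ even. Section 4 gives upper bounds for modes of non-negligible height, and Sect. 5 lists what remains open. The tool behind the first construction is developed in Appendix A. The theorems are proved in Appendix B.

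### 1.1 Notations

The canonical basis of $\mathbb R^d$ is $e_1,\dots,e_d$, and $\sigma$ is the uniform distribution on $\mathbb S^{d-1}$. We write $g=\arcsin$. Thus $g(t)=\sum_{l\text{ odd}}g_lt^l$ with all $g_l>0$, and $(1-t^2)g''(t)=tg'(t)$.

A *dataset* $Y$ of size $n$ is a list of $n$ directions, with repetitions allowed. Its depth is that of its empirical measure, namely

$$\frac\pi2+\frac1n f_Y(x),\qquad\text{where}\quad f_Y(x)=\sum_{y\in Y}g(\langle x,y\rangle).$$

Adding a pair $y,-y$ to $Y$ does not change $f_Y$.

A *mode* is a strict local maximum. It is *non-degenerate* if the function is smooth near it and has a negative definite Hessian there. Non-degenerate modes persist under $C^2$-small perturbations.

## 2 Local maxima: many more modes than observations

Our first result is proved in Appendix B.1.

**Theorem 1** Let $d\ge3$ and let $n$ be even. There is a dataset of size $n$ in $\mathbb S^{d-1}$ whose arc distance depth has at least

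$$\left\lfloor \frac{n}{5d^2}\right\rfloor^{d-1}$$

non-degenerate modes. The same holds for all datasets in a neighborhood of it.

In particular, the data can be taken distinct and in general position. The event in Theorem 1 has positive probability for a random sample from any positive density.

**Example 1** On $\mathbb S^2$, the proof gives $16k+4$ points with at least $2k(2k+1)$ modes, for each $k\ge1$. That is about $n^2/64$. For instance, $1604$ directions can produce $40\,200$ modes.

The construction starts from a centrally symmetric dataset on a great circle, whose depth is constant. Small displacements of the points then act as weights of either sign. Let $z\in\mathbb C$ be the projection of $x$ to the plane of the circle. Near $z=0$, the same $O(k)$ points can imitate every linear combination of

$$\operatorname{Re}z^j\quad\text{and}\quad|z|^2\operatorname{Re}z^j,\qquad j=3,7,\dots,4k-1.$$

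The function $(1-|z|^2)\operatorname{Re}z^j$ has a ring of $j$ modes, and uses only two coefficients. Placing the rings at very different scales, as in Viro's patchworking (see Viro 2008), gives order $k^2$ modes. Higher dimensions are reached with mutually orthogonal circles, a device familiar from Lenz's construction for repeated distances (see Erdős 1960).

## 3 Global maxima: many more medians than observations

The modes in Theorem 1 need not have equal depth. For $M$ modes to be medians, $M-1$ exact equalities must hold, and the depth must be controlled on the whole sphere. The number of equalities can nevertheless far exceed the number of parameters. The next theorem is proved in Appendix B.2.

**Theorem 2** Let $d\ge3$ and $k\ge d-1$, and let $n\ge(d-1)(16k-10)$ be even. There are $\lambda\in(0,\pi/2)$ and a dataset of size $n$ in $\mathbb S^{d-1}$ whose Fréchet medians are exactly the points

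$$\cos\lambda\;e_d+\sin\lambda\sum_{a=1}^{d-1}\pm\sqrt{j_a/k}\;e_a .$$

Here the signs are arbitrary, and $j_1,\dots,j_{d-1}$ range over the positive integers with sum $k$. The number of medians is $2^{d-1}\binom{k-1}{d-2}$.

Taking $k=\lfloor n/(16(d-1))\rfloor$ gives at least $c_d\,n^{d-2}$ medians for all large even $n$. This is superlinear when $d\ge4$. Every central region $\{x: aD_{arc}\ge\alpha\}$ with $\alpha$ slightly below the maximum depth has at least that many connected components.

**Example 2** On $\mathbb S^3$, there are $48k-30$ directions with exactly $4(k-1)(k-2)$ medians, for each $k\ge3$. For $k=100$, a dataset described by $14\,310$ real parameters has $38\,808$ medians.

The data lie on $d-1$ great circles through $e_d$. In polar coordinates $(\theta,\omega)$ about $e_d$, the sum of distances then has the additive form $\sum_aA(\theta,\omega_a)$. A bounded number of points confines its minimizers to a thin shell around $e_d$. The other points impose $O(k)$ interpolation conditions on $A$, at nodes whose squares form an arithmetic progression. Order $k^{d-2}$ unit vectors have all their coordinates among those nodes.

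## 4 Modes of a given height: upper bounds

We say that points $x_1,\dots,x_M$ are *$\varepsilon$-separated* for $P$ if, for $i\ne j$, every path from $x_i$ to $x_j$ contains a point $x$ with

$$aD_{arc}(x;P)\le\min\{aD_{arc}(x_i;P),\,aD_{arc}(x_j;P)\}-\varepsilon .$$

Let $M_\varepsilon(P)$ be the largest such $M$. Any finite set of modes is $\varepsilon$-separated for some $\varepsilon>0$, as one sees by surrounding the modes with small disjoint caps.

**Theorem 3** For $d\ge2$ there are $c_d,C_d>0$ such that the following holds for all $\varepsilon\in(0,1/2]$.

(i) With the supremum taken over all probability measures on $\mathbb S^{d-1}$,
$$c_d\,\varepsilon^{-(d-1)/d}\le\sup_P M_\varepsilon(P)\le C_d\,\varepsilon^{-(d-1)/d}.$$

(ii) If $P$ is supported on $n$ points, then $M_\varepsilon(P)\le C_d\,n\log^d(1/\varepsilon)$.

Part (i) quantifies Theorem 4 of Nagy et al. (2023) in every dimension. By part (ii), $c\,n^{d-1}$ modes of $n$ points can be $\varepsilon$-separated only if $\varepsilon\le\exp(-c'n^{(d-2)/d})$. Very small scales are therefore unavoidable in Theorem 1.

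The proof is in Appendix B.3. The upper bounds follow an established scheme. One approximates by polynomials on an adaptive partition (Birman and Solomyak 1967), and then counts on each cell algebraically (Yomdin 1985). Buhovsky et al. (2022) obtained such bounds for Sobolev functions. We estimate the kernel directly, which allows $P$ to have atoms. The lower bound inverts the hemispherical transform (Rubin 1999).

## 5 Final remarks

The linear bound on the number of modes is special to the circle. Already on $\mathbb S^2$, a local search for the spherical median can end at quadratically many different points. On $\mathbb S^3$, there can be quadratically many exact solutions.

These are worst-case statements. Both constructions use nearly centrally symmetric data, for which the depth is nearly constant. They say nothing about typical samples from a concentrated distribution.

Several questions remain. We have no matching upper bounds for Theorems 1 and 2, and we do not know whether $n$ points on $\mathbb S^2$ can have superlinearly many isolated medians. Our proofs cancel points against their antipodes. For that reason they cover neither odd $n$ nor the chord distance depth.

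## Appendix A: Nearly antipodal data along a great circle

Throughout this appendix $d\ge3$.

### A.1. Functions obtained by small displacements

Fix a two-dimensional subspace $\Pi\subset\mathbb R^d$ and identify it isometrically with $\mathbb C$. Let $z$ be the orthogonal projection of $x\in\mathbb S^{d-1}$ to $\Pi$. Put $y_\varphi=e^{\mathrm i\varphi}\in\Pi$ and $t=\langle x,y_\varphi\rangle=\operatorname{Re}(ze^{-\mathrm i\varphi})$. For $|z|<1$ define

$$U(z,\varphi)=\partial_\varphi\, g(t),\qquad V(z,\varphi)=(1-|z|^2)g''(t)-(d-2)\,t\,g'(t).$$

Since $(\partial_\varphi t)^2=|z|^2-t^2$ and $\partial_\varphi^2t=-t$, the differential equation for $g$ gives

$$\partial_\varphi^2\,g(t)=-(1-|z|^2)g''(t),\qquad V=-\partial_\varphi^2\,g(t)-(d-2)\,t\,g'(t).\tag{1}$$

Let $\varphi_\nu=\pi\nu/N$ for $\nu=0,\dots,N-1$. Denote by $E_N$ the real span of all $U(\cdot,\varphi_\nu)$ and $V(\cdot,\varphi_\nu)$.

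**Lemma 1** For each $A\in E_N$ there are datasets $Y_s$, $s>0$, of size $2(d-1)N$ such that $f_{Y_s}(x)/s\to A(z)$ as $s\to0$. The convergence is in $C^2$ on compact subsets of $\{x:|z|<1\}$. The data converge to points of $\Pi$.

*Proof* It suffices to obtain $aU(\cdot,\varphi)+bV(\cdot,\varphi)$ from $2(d-1)$ points. Let $u_1,\dots,u_{d-1}$ be the unit vertices of a regular simplex centered at the origin of $\Pi^\perp$. Then

$$\sum_i u_i=0,\qquad\sum_i\langle x,u_i\rangle^2=\frac{d-1}{d-2}\,(1-|z|^2).$$

Choose $\chi\in\{-1,1\}$ with $b=\chi|b|$, and put

$$\beta=\Big(\frac{2s|b|(d-2)}{d-1}\Big)^{1/2},\qquad\varphi'=\varphi-\frac{\chi sa}{d-1}.$$

Take the $d-1$ points $\chi(\cos\beta\,y_\varphi+\sin\beta\,u_i)$, and $d-1$ copies of $-\chi y_{\varphi'}$. By Taylor's formula, their contributions to $f_Y$ are, respectively,

$$\chi(d-1)g(t)+sbV+O(s^{3/2})\qquad\text{and}\qquad-\chi(d-1)g(t)+saU+O(s^2).$$

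The remainders are bounded in $C^2$ on compact subsets of $\{|z|<1\}$. ∎

### A.2. Quadratically many modes in a plane

**Lemma 2** Let $k\ge1$ and $N=4k+1$. Some $A\in E_N$ has at least $k(2k+1)$ non-degenerate modes in $\{0<|z|<1/d\}$.

*Proof* Let $J=\{3,7,\dots,4k-1\}$, and for $\tau>0$ set

$$p_\tau(z)=\sum_{j\in J}\big(\tau^{j^2}-\tau^{(j+2)^2}|z|^2\big)\operatorname{Re}z^j .$$

Only odd degrees $l$ occur, and the homogeneous part of degree $l$ carries the factor $\tau^{l^2}$. Fix $j\in J$. In $\tau^{j(j+2)}p_\tau(\tau^{-2j-2}\zeta)$ that factor becomes $\tau^{(l-j)(l-j-2)}$. The exponent is zero for $l\in\{j,j+2\}$, and positive for all other odd $l$. As $\tau\to0$, the rescaled polynomial thus tends to

$$(1-|\zeta|^2)\operatorname{Re}\zeta^j=(\rho^j-\rho^{j+2})\cos j\psi,\qquad\zeta=\rho e^{\mathrm i\psi}.$$

This function has $j$ non-degenerate modes, given by $\rho^2=j/(j+2)$ and $\cos j\psi=1$. For small $\tau$, therefore, $p_\tau$ has $j$ non-degenerate modes with modulus of order $\tau^{-2j-2}$. Different $j$ give different modes. Fix $\tau$ so that $p_\tau$ has at least $\sum_{j\in J}j=k(2k+1)$ non-zero non-degenerate modes.

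We next approximate $p_\tau$ by rescaled members of $E_N$. By (1), the Taylor terms of $U$ and $V$ of odd degree $l$ in $z$ are

$$g_l\,\partial_\varphi t^l\qquad\text{and}\qquad-g_l\big(\partial_\varphi^2+(d-2)l\big)t^l .$$

There are no terms of even degree. Let $j\in J$ and $l\le j+2$. Multiplying either term by $\cos j\varphi$ or $\sin j\varphi$ gives a trigonometric polynomial in $\varphi$ whose frequencies are even and at most $2j+2<2N$. Its average over the nodes $\varphi_\nu$ therefore equals its average over the circle.

The circular average of $g_lt^l\cos j\varphi$ is zero for $l<j$. For $l=j$ and $l=j+2$ it equals, respectively,

$$a_j(z)=2^{-j}g_j\operatorname{Re}z^j,\qquad b_j(z)=2^{-j-2}(j+2)g_{j+2}\,|z|^2\operatorname{Re}z^j .$$

Integrating by parts in $\varphi$, we obtain

$$\frac1N\sum_\nu\sin(j\varphi_\nu)\,U(z,\varphi_\nu)=-j(a_j+b_j)+O(|z|^{j+4}),$$

$$\frac1N\sum_\nu\cos(j\varphi_\nu)\,V(z,\varphi_\nu)=\big(j^2-(d-2)j\big)(a_j+b_j)-2(d-2)b_j+O(|z|^{j+4}).$$

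As $d\ne2$, the space $E_N$ contains analytic functions of the forms $a_j+O(|z|^{j+4})$ and $b_j+O(|z|^{j+4})$.

Consequently, the part of $p_\tau$ of degree $l$ is the lowest Taylor term of some $A_l\in E_N$. Put $A^\eta=\sum_l\eta^{-l}A_l\in E_N$. As $\eta\to0$, we have $A^\eta(\eta\zeta)\to p_\tau(\zeta)$ in $C^2$ on compact sets. Any small enough $\eta$ gives the required function. ∎

## Appendix B: Proofs of theoretical results

### B.1. Proof of Theorem 1

Let $k=\lfloor n/(5d^2)\rfloor$. We may assume $k\ge1$. Put $N=4k+1$ and $q=\lfloor(d-1)/2\rfloor$. Let $z_1,\dots,z_q$ be the projections of $x$ to $q$ mutually orthogonal planes. With $A$ from Lemma 2, define

$$F(x)=\sum_{a=1}^qA(z_a).$$

As a function of $\mathbf z=(z_1,\dots,z_q)$, it has at least $(k(2k+1))^q$ non-degenerate modes with $0<|\mathbf z|<1$. Fix a set $Z$ of that many.

*Odd $d$.* Here $2q=d-1$, and $\mathbf z$ is a chart on each of two open hemispheres. So $F$ has at least $2(k(2k+1))^q\ge k^{d-1}$ non-degenerate modes on the sphere.

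*Even $d$.* Here $2q=d-2$, and one more orthogonal plane remains. The projection to it is $z_0=\rho e^{\mathrm i\psi}$, with $\rho=(1-|\mathbf z|^2)^{1/2}$. The points of $Z$ give finitely many values $\rho\in(0,1)$. We first find $B\in E_N$ such that, for each of them, $\psi\mapsto B(\rho e^{\mathrm i\psi})$ has at least $N$ non-degenerate modes.

Since $N$ is odd and $U(z,\varphi+\pi)=-U(z,\varphi)$, the function

$$B_0=\sum_{\nu=0}^{N-1}U(\cdot,2\pi\nu/N)$$

belongs to $E_N$. It has period $2\pi/N$ in $\psi$. It is not constant in $\psi$, because the $N$-th cosine coefficient of $\psi\mapsto g(\rho\cos\psi)$ is positive. Hence every continuous function uniformly close to it on the circle has at least $N$ local maxima.

By (1), $\partial_\psi U(\rho e^{\mathrm i\psi},\varphi)=(1-\rho^2)g''(\rho\cos(\psi-\varphi))$. This cannot vanish for both $\varphi=\varphi_0$ and $\varphi=\varphi_1$. By Sard's theorem, for almost all $(c_0,c_1)$ the function

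$$B=B_0+c_0U(\cdot,\varphi_0)+c_1U(\cdot,\varphi_1)$$

has only non-degenerate critical points on each of our circles. Take such a pair close to zero.

Now consider $F+\delta B(z_0)$ in the coordinates $(\mathbf z,\psi)$. For $\delta>0$, its critical points solve

$$\nabla_{\mathbf z}F+\delta\,\nabla_{\mathbf z}B=0,\qquad\partial_\psi B=0 .$$

At $\delta=0$, each point of $Z$ paired with one of its $N$ modes in $\psi$ is a solution with invertible Jacobian. These solutions persist for small $\delta>0$. In the Hessian at each of them, the $\mathbf z$-block stays uniformly negative definite, the mixed entries are $O(\delta)$, and the last diagonal entry is at most $-c\delta$ for some $c>0$. The Hessian is thus negative definite for small $\delta$. We obtain at least $(k(2k+1))^qN\ge k^{d-1}$ non-degenerate modes.

*The dataset.* In both cases we have used $\lfloor d/2\rfloor$ planes. At each of the modes, all the projections have modulus less than one. Apply Lemma 1 in each plane with the same small $s$, and merge the datasets. The modes persist. The number of points is even, and equals

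$$2(d-1)(4k+1)\lfloor d/2\rfloor\le5d^2k\le n .$$

Add antipodal pairs in the first plane to reach size $n$. None of our modes is a data point or the antipode of one. Near them, $f_Y$ therefore depends continuously in $C^2$ on the data, which proves the last assertion. ∎

### B.2. Proof of Theorem 2

Put $m=d-1\ge2$. Write $x=\cos\theta\,e_d+\sin\theta\,\omega$, with $\theta\in[0,\pi]$ and $\omega\in\mathbb S^{m-1}\subset e_d^\perp$. Define

$$G(\theta,v,\alpha)=\sum_\pm\arccos(\cos\theta\cos\alpha\pm v\sin\theta\sin\alpha),\qquad|v|\le1 .$$

The two points $\cos\alpha\,e_d\pm\sin\alpha\,e_a$ will be called the *pair at angle $\alpha$* on axis $a$. Their distances to $x$ add up to $G(\theta,\omega_a,\alpha)$. Their antipodes form the *opposite pair*, whose distances add up to $2\pi-G(\theta,\omega_a,\alpha)$. The function $G$ is even in each variable, and $2$-Lipschitz in $\alpha$.

We use the rescaled radius $r=\theta/\lambda$, with $\lambda>0$ small. Set

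$$R=[1/2,2]\times[-1,1],\qquad\Lambda=\{\pm\sqrt{j/k}:1\le j\le k-1\},\qquad T(r)=\frac{r^2}2+\frac1r .$$

Then $T(r)\ge\frac32+\frac12(r-1)^2$ for all $r>0$, and $T\ge\frac{17}8$ outside $[1/2,2]$.

We shall twice use the following consequence of Taylor's formula.

**(S)** Let $Z$ be a finite subset of a compact interval or rectangle. Suppose that a $C^2$ function $F$ satisfies $F\ge c+\kappa\operatorname{dist}(\cdot,Z)^2$ there, with $\kappa>0$. If $\tilde F$ is close enough to $F$ in $C^2$, and has the same values and gradients on $Z$, then $\tilde F\ge c+\frac\kappa2\operatorname{dist}(\cdot,Z)^2$.

**Step 1: confining the minimizers.** For $r>0$ and $|y|\ne r$, the function $\Gamma_\lambda(r,v,y)=G(\lambda r,v,\lambda y)/\lambda$ extends smoothly to $\lambda=0$, with

$$\Gamma_0(r,v,y)=\sum_\pm\sqrt{r^2\mp2rvy+y^2}.$$

Indeed, each argument of $\arccos$ has the form $1-\lambda^2u$, where $u$ is analytic and equals $(r^2\mp2rvy+y^2)/2>0$ at $\lambda=0$. It remains to use $\arccos(1-\lambda^2u)=2\arcsin(\lambda\sqrt{u/2})$.

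Define

$$I_\lambda(r,v)=\frac{G(\lambda r,v,\lambda^2)-G(\lambda r,v,0)}{\lambda^3},\qquad O_\lambda(r,v)=\frac{G\big(\lambda r,v,\frac{\pi-\lambda}2\big)-\pi+\lambda}{\lambda^3}.$$

Since $\Gamma_\lambda$ is even in $y$, we have $I_\lambda=\int_0^1(1-s)\,\partial_y^2\Gamma_\lambda(r,v,s\lambda)\,ds$ for small $\lambda$. Thus, for $r>0$, $I_\lambda$ extends smoothly to $\lambda=0$, with $I_0=(1-v^2)/r$.

Since $G(\theta,v,\pi/2)=\pi$,

$$O_\lambda=\lambda^{-3}\int_{(\pi-\lambda)/2}^{\pi/2}\big(2-\partial_\alpha G(\lambda r,v,\alpha)\big)\,d\alpha.\tag{2}$$

Near $\theta=0$, $\alpha=\pi/2$, the function $2-\partial_\alpha G$ is smooth and even in $\theta$, and it vanishes at $\theta=0$. It is therefore $\theta^2$ times a smooth function. At $\alpha=\pi/2$ it equals

$$2-\frac{2\cos\theta}{\sqrt{1-v^2\sin^2\theta}}=(1-v^2)\theta^2+O(\theta^4).$$

So $O_\lambda$ also extends smoothly to $\lambda=0$, with $O_0=(1-v^2)r^2/2$. Altogether,

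$$I_0+O_0=(1-v^2)\,T(r).\tag{3}$$

We claim that for small $\lambda$,

$$\sum_{a=1}^m(I_\lambda+O_\lambda)(\theta/\lambda,\omega_a)\ge2(m-1)\quad\text{whenever }\theta/\lambda\notin[1/2,2].\tag{4}$$

To prove it we bound $O_\lambda$ and $I_\lambda$ on the whole sphere. Let $c(\alpha)$ be either argument of $\arccos$ in $G$. Then $c^2+c'^2=1-(1-v^2)\sin^2\theta$. Hence $|\partial_\alpha\arccos c|^2\le1-(1-v^2)\sin^2\theta$ for almost all $\alpha$, and (2) gives

$$O_\lambda\ge\frac{(1-v^2)\sin^2\theta}{2\lambda^2}.\tag{5}$$

Also, $G\ge\pi$ when $\cos\theta\cos\alpha\le0$. Thus $O_\lambda\ge\lambda^{-2}$ for $\theta\ge\pi/2$.

The Lipschitz property gives $|I_\lambda|\le2/\lambda$ everywhere. Now let $\theta\le1$ and $h=\lambda^2$. Write $(\cos h,v\sin h)=\gamma(\cos\tau,\sin\tau)$, with $\gamma>0$ and $|\tau|\le h$. Then $1-\gamma^2=(1-v^2)\sin^2h$, and

$$G(\theta,v,h)=\sum_\pm\arccos\big(\gamma\cos(\theta\mp\tau)\big).$$

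The map $s\mapsto\arccos(\gamma\cos s)$ is convex on $[-\pi/2,\pi/2]$. So $G(\theta,v,h)\ge2S$, where $S=\arccos(\gamma\cos\theta)\in[\theta,\theta+h]$. Moreover,

$$(1-\gamma^2)\cos^2\theta=\sin^2S-\sin^2\theta=\sin(S-\theta)\sin(S+\theta)\le(S-\theta)(2\theta+h).$$

As $G(\theta,v,0)=2\theta$, it follows that

$$I_\lambda\ge\frac{2(1-v^2)\sin^2(\lambda^2)\cos^2\theta}{\lambda^3(2\theta+\lambda^2)}\qquad\text{for }\theta\le1.\tag{6}$$

Recall that $\sum_a(1-\omega_a^2)=m-1$. As $\lambda\to0$, the sum in (4) has the following uniform lower bounds.

- For $\theta\le\lambda/4$, it is at least $(4-o(1))(m-1)$, by (5) and (6).
- For $\theta/\lambda\in[1/4,4]\setminus[1/2,2]$, it is at least $(17/8-o(1))(m-1)$, by (3).
- For $4\lambda\le\theta\le1$, it is at least $(8-o(1))(m-1)$, by (5) and (6).
- For $\theta\ge1$, it is at least $c\lambda^{-2}-2m/\lambda$ for some $c>0$.

This proves (4).

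**Step 2: a function with prescribed minima.** For $y>0$ outside $[1/2,2]$, define on $R$

$$K_y(r,v)=\partial_y\Gamma_0(r,v,y)-2\cdot\mathbf 1\{y>2\}.$$

We use the classical multipole expansion $\sqrt{1-2v\tau+\tau^2}=\sum_lC_l(v)\tau^l$. The polynomial $C_l$ has degree exactly $l$ and the parity of $l$. For $l\ge2$ it vanishes at $v=1$. Put $L=2k-2$. Then $C_2,C_4,\dots,C_{2L}$ is a basis of the space $\mathcal Q$ of even polynomials of degree at most $2L$ that vanish at $1$.

For small and for large $y$, respectively,

$$K_y=\sum_{l\ge1}4l\,y^{2l-1}r^{1-2l}C_{2l}(v),\qquad K_y=\sum_{l\ge1}2(1-2l)\,y^{-2l}r^{2l}C_{2l}(v).$$

By analyticity, both series converge in $C^2(R)$.

Let $y_1,\dots,y_{2L}$ be the numbers $\eta i$ and $1/(\eta i)$ for $i=1,\dots,L$. Let $\mathcal E_\eta$ be the span of the functions $K_{y_i}$. Inverting two Vandermonde matrices gives members of $\mathcal E_\eta$ that converge in $C^2(R)$, as $\eta\to0$, to each of

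$$r^{1-2l}C_{2l}(v),\qquad r^{2l}C_{2l}(v),\qquad l=1,\dots,L.$$

Call the span of these limits $\mathcal E_0$. Since $1-2l\ne2l$, the map $F\mapsto(F(1,\cdot),\partial_rF(1,\cdot))$ is an isomorphism from $\mathcal E_0$ onto $\mathcal Q\times\mathcal Q$.

Let $H(F)\in\mathbb R^{3(k-1)}$ list the values of $F$, $\partial_rF$ and $\partial_vF$ at the points $(1,\sqrt{j/k})$, $1\le j\le k-1$. All our functions are even in $v$, so $H$ determines their values and gradients on $\{1\}\times\Lambda$. By Hermite interpolation in the variable $v^2$, the map $H$ is surjective on $\mathcal E_0$.

Choose $F_0\in\mathcal E_0$ with

$$F_0(1,v)=\prod_{j=1}^{k-1}\Big(\frac{kv^2-j}{k-j}\Big)^2-1,\qquad\partial_rF_0(1,v)=0 .$$

Surjectivity is stable under small perturbations. For small $\eta$, therefore, $H$ is surjective on $\mathcal E_\eta$, and there are $F_\eta\in\mathcal E_\eta$ with $H(F_\eta)=H(F_0)$ and $F_\eta\to F_0$ in $C^2(R)$. By (S), we can fix $\eta$ so that $F=F_\eta$ satisfies

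$$F(1,v)\ge-1+\kappa\operatorname{dist}(v,\Lambda)^2\qquad\text{for some }\kappa>0 .$$

Since $\partial_rF(1,\cdot)$ vanishes on $\Lambda$, there are constants $C,C'$ such that, on $R$,

$$\begin{aligned}F(r,v)&\ge F(1,v)-C|r-1|\operatorname{dist}(v,\Lambda)-C(r-1)^2\\&\ge-1+\tfrac\kappa2\operatorname{dist}(v,\Lambda)^2-C'(r-1)^2 .\end{aligned}$$

Set $\Psi=(1-1/m)T+\delta F$ and $c_*=\frac32(1-1/m)-\delta$. For small $\delta>0$ there is $\kappa'>0$ with

$$\Psi\ge c_*+\kappa'\operatorname{dist}\big(\cdot,\{1\}\times\Lambda\big)^2\ \text{ on }R,\qquad\Psi=c_*\ \text{ on }\{1\}\times\Lambda.\tag{7}$$

Write $\delta F=\sum_iw_i^0K_{y_i}$, with $w^0$ proportional to $\delta$. Fix $\delta$ so small that also $4m\|w^0\|_1<1/4$.

**Step 3: exact equalities.** Let $w\in\mathbb R^{2L}$. On each of the $m$ axes, take

- the pairs at angles $(\pi-\lambda)/2$, $\lambda^2$ and $\lambda y_i+\lambda^3w_i$ for $i\le2L$;
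- the opposite pairs at angles $0$ and $\lambda y_i$ for $i\le2L$.

This gives $m(8L+6)=m(16k-10)$ points. Add antipodal pairs to reach size $n$. Up to an additive constant, the sum of the distances from $x$ to the data is $\lambda^3\Phi(x)$, where

$$\Phi(x)=\sum_{a=1}^m(I_\lambda+O_\lambda+W_{\lambda,w})(\theta/\lambda,\omega_a),$$

$$W_{\lambda,w}(r,v)=\sum_i\left(\frac{G(\lambda r,v,\lambda y_i+\lambda^3w_i)-G(\lambda r,v,\lambda y_i)}{\lambda^3}-2w_i\mathbf 1\{y_i>2\}\right).$$

Everywhere, $|W_{\lambda,w}|\le4\|w\|_1$. On $R$, the $i$-th fraction equals $w_i\int_0^1\partial_y\Gamma_\lambda(r,v,y_i+s\lambda^2w_i)\,ds$. So $W_{\lambda,w}$ extends smoothly to $\lambda=0$ there, with $W_{0,w}=\sum_iw_iK_{y_i}$.

Define, on $R$,

$$\Psi_{\lambda,w}=I_\lambda+O_\lambda+W_{\lambda,w}+(v^2-1/m)\,T(r).$$

By (3), $\Psi_{0,w^0}=\Psi$. The affine map $w\mapsto H(\Psi_{0,w})$ is surjective by Step 2. The implicit function theorem gives $w(\lambda)\to w^0$ such that $H(\Psi_{\lambda,w(\lambda)})=H(\Psi)$ for all small $\lambda$. By (7) and (S), for small $\lambda>0$ we have $\Psi_{\lambda,w(\lambda)}\ge c_*$ on $R$, with equality exactly on $\{1\}\times\Lambda$.

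Fix such a $\lambda$, small enough that (4) holds and $4m\|w(\lambda)\|_1<1/4$. Take $w=w(\lambda)$.

Suppose $r=\theta/\lambda\in[1/2,2]$. Since $\sum_a(\omega_a^2-1/m)=0$,

$$\Phi(x)=\sum_a\Psi_{\lambda,w}(r,\omega_a)\ge mc_* .$$

Equality holds if and only if $r=1$ and every $\omega_a$ lies in $\Lambda$. For all other $r$, (4) gives

$$\Phi(x)\ge2(m-1)-\tfrac14>\tfrac32(m-1)>mc_* .$$

The unit vectors in $\Lambda^m$ correspond to a choice of $m$ signs and a composition of $k$ into $m$ positive parts. There are $2^m\binom{k-1}{m-1}>0$ of them, because $k\ge m$. They give all the minimizers of $\Phi$. ∎

### B.3. Proof of Theorem 3

Put $m=d-1$. In this section, constants depend only on $d$.

**Approximation of the kernel.** Cover the sphere by $2d$ rotated copies of the chart $x(\xi)=(\xi,1)/\sqrt{1+|\xi|^2}$, $\xi\in[-1,1]^m$. Let $Q$ be a closed dyadic subcube with side $s$ and center $\xi_Q$. For $y\in\mathbb S^{d-1}$, put

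$$t(\xi)=\langle x(\xi),y\rangle,\qquad\rho=\rho_Q(y)=\sqrt{1-t(\xi_Q)^2}.$$

The number $\rho$ is comparable to the distance from $x(\xi_Q)$ to $\{y,-y\}$. For fixed $y$ and $b\ge1$, at most $Cb^m$ cubes of side $s$ therefore satisfy $\rho_Q(y)\le bs$.

The function $g\circ t$ is Lipschitz, so a constant approximates it on $Q$ within $Cs$.

A better estimate holds when $\rho$ is large compared with $s$. The function $t$ is holomorphic, with bounded derivatives, in a fixed complex neighborhood of $[-1,1]^m$. Also $|\nabla t(\xi_Q)|\le C\rho$, since the derivatives of $x(\xi)$ are orthogonal to $x(\xi)$. On a complex ball of radius $c\rho$ about $\xi_Q$, with $c$ small, we get $|\nabla t|\le C\rho$ and $\operatorname{Re}(1-t^2)\ge\rho^2/2$. Hence $g\circ t$ is holomorphic on that ball, with gradient bounded by $C$.

By Cauchy's estimates there is $C_0$ such that, if $\rho\ge2C_0s$, the Taylor polynomial of degree $l$ approximates $g\circ t$ on $Q$ within

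$$C\rho\,(C_0s/\rho)^{l+1}.\tag{8}$$

**Counting in one cube.** Suppose that on $Q$ the depth is within $\varepsilon/3$ of a polynomial $p$ of degree at most $l$, where $l\ge1$. We claim that $x(Q)$ contains at most $(3l)^m$ points of any $\varepsilon$-separated family.

Let $\xi_1,\dots,\xi_M\in Q$ represent such points. On every path in $Q$ from $\xi_i$ to $\xi_j$, the polynomial $p$ drops at least $\varepsilon/3$ below $\min\{p(\xi_i),p(\xi_j)\}$. Add a small generic linear function to $p$. The drops remain positive. By Sard's theorem, the critical points of the restriction of $p$ to each face of $Q$ become non-degenerate.

The set $Q\cap\{p\ge p(\xi_i)\}$ is semialgebraic, so it has finitely many components, each compact and path-connected. Take the one containing $\xi_i$. These $M$ components are pairwise disjoint, and each contains a local maximum of $p$ on $Q$. Such a maximum is a critical point on the face that contains it in its relative interior. There are $3^m$ faces, counting $Q$ and its vertices. Bézout's theorem allows at most $l^m$ non-degenerate critical points on each. The claim follows.

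**Upper bound in (i).** Use (8) with $l=m+1$ when $\rho\ge2C_0s$, and a constant otherwise. Integrating over $y$, we find that the depth is approximated on $Q$ by a polynomial of degree at most $m+1$ within

$$e(Q)=Cs\int\big(1+\rho_Q(y)/s\big)^{-m-1}dP(y).$$

The count of cubes above gives $\sum e(Q)\le Cs$, where the sum is over all cubes of side $s$.

Call $Q$ bad if $e(Q)>\varepsilon/3$. There are at most $C\min\{s^{-m},s/\varepsilon\}$ bad cubes of side $s$. Summing over dyadic $s$ gives at most $C\varepsilon^{-m/(m+1)}$ bad cubes in total.

Start from the $2d$ charts, and subdivide bad cubes until none is left. This produces at most $C\varepsilon^{-m/(m+1)}$ cubes. By the claim, each contains a bounded number of points of an $\varepsilon$-separated family.

**Proof of (ii).** Now call $Q$ bad if $s>c\varepsilon$ and $\rho_Q(y)<2C_0s$ for some atom $y$, with $c$ small. There are at most $Cn$ bad cubes of each side, hence at most $Cn\log(1/\varepsilon)$ in all.

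On every other cube, the depth is within $\varepsilon/3$ of a polynomial of degree at most $C\log(1/\varepsilon)$. This follows from the Lipschitz bound if $s\le c\varepsilon$, and from (8) otherwise. The same subdivision gives $M_\varepsilon(P)\le Cn\log^{m+1}(1/\varepsilon)$.

**Lower bound in (i).** Let $\mathcal Th(x)=\int g(\langle x,y\rangle)h(y)\,d\sigma(y)$. A uniformly random hyperplane through the origin separates $x$ and $y$ with probability $\arccos\langle x,y\rangle/\pi$. Therefore

$$g(\langle x,y\rangle)=\frac\pi2\int\operatorname{sign}\langle x,u\rangle\,\operatorname{sign}\langle u,y\rangle\,d\sigma(u).$$

On odd functions, the operator with kernel $\operatorname{sign}\langle x,u\rangle$ is a multiple of the hemispherical transform. It multiplies spherical harmonics of odd degree $l$ by

$$(-1)^{(l-1)/2}\,\frac{\Gamma(d/2)\,\Gamma(l/2)}{\pi\,\Gamma((l+d)/2)},$$

where $\Gamma$ is the gamma function (Rubin 1999). The eigenvalue of $\mathcal T$ in odd degree $l$ is thus at least $cl^{-d}$. Every smooth odd $F$ is consequently of the form $\mathcal Th$, with $h$ odd and $\|h\|_{L^1}\le\|h\|_{L^2}\le C\|F\|_{H^d}$. Here $H^d$ is the $L^2$ Sobolev space of order $d$.

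For small $s$, choose at least $cs^{-m}$ disjoint caps of radius $s$ in an open hemisphere. In each, place a smooth bump that equals $1$ at the center and vanishes near the boundary, with derivatives of order $j\le d$ bounded by $Cs^{-j}$. Let $F$ be the sum of the bumps minus its antipodal reflection. Then $\|h\|_{L^1}\le C_1s^{-d}$.

Let $P$ have density $(h+|h|)/\|h\|_{L^1}$ with respect to $\sigma$. This is a probability measure, because $h$ is odd. As $|h|$ is even, $\mathcal T|h|=0$, and so

$$aD_{arc}(\cdot\,;P)=\frac\pi2+\frac F{\|h\|_{L^1}} .$$

A path between two centers crosses the boundary of a cap, where $F=0$. The centers are therefore $(s^d/C_1)$-separated. Taking $s=(C_1\varepsilon)^{1/d}$ proves the bound for small $\varepsilon$. For the remaining $\varepsilon$ it follows from $M_\varepsilon(P)\ge1$, after decreasing $c_d$. ∎
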